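# Entry Regions of Irreversible Investment Plans: a Classification for One Store and an Obstruction for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Angelis, Ferrari, Martyr and Moriarty found that the set of prices at which it is optimal to enter a plan for purchasing electricity can have two components. We ask which sets can occur. We keep their Ornstein–Uhlenbeck price and infinite horizon, drop the convexity of their penalty, and add a holding cost. For one store whose costs are affine on each of $n$ inventory intervals, the entry regions are exactly the unions of a closed left half-line and at most $n$ compact intervals, and for rational data the value can be computed to $b$ bits in polynomial time. For one store with continuous costs, they are exactly the closed sets that contain a left half-line and are bounded above. Each such set arises from a smooth convex plan whose optimal control is a reflection. For two stores whose costs are bilinear on the cells of an $n\times n$ grid, and not necessarily convex, the largest number of components is $2^{\Theta(n)}$. With data given in binary, the decision to enter is then PSPACE-hard, although there is one price and no fixed cost of purchasing.

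**MSC2020 Classification:** 60G40, 93E20, 35R35, 68Q17.

**JEL Classification:** C61, C63, D25, Q41.

**Key words:** optimal entry, irreversible investment, singular stochastic control, free boundaries, computational complexity.

## 1 Introduction

An investor is offered a premium in exchange for a commitment to supply electricity at a random future date. After accepting, she fills one or more stores by irreversible purchases at a mean reverting spot price, and she is penalised for any shortfall. She may accept whenever she likes. Our subject is the *entry region*, the set of prices at which it is optimal to accept at once.

In the classical models this set is a half-line; see [8], and [10] for a model in which entry is followed by singular control. Exceptions are known. A choice between two projects can open a waiting interval around the price at which they are equally good [7], and switching problems with affine rewards can have disconnected switching regions [12]. The closest work is that of De Angelis, Ferrari, Martyr and Moriarty [4], who studied the above contract with one store, building on the non convex control problem of [5] (see also [6]). They found an entry region with two components, and attributed it to non convexity and to the resulting all-or-nothing purchase.

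This raises two questions. Which entry regions are possible, and can such problems always be solved by writing down a short list of free boundaries? The method of concave majorants [2, 3] characterises the value functions, but it does not say how many boundaries there are or how hard they are to find. We study both questions in the model of [4], enlarged to allow a general decreasing penalty and a holding cost. Our constructions make use of the holding cost.

With one store we obtain a classification. Say that a plan has $n$ *lots* if its costs are affine on each of $n$ inventory intervals. The entry regions of such plans are exactly the unions of a closed left half-line and at most $n$ compact intervals (Theorem 4.5). No convexity is assumed, and the two components of [4] correspond to $n=1$. The same count gives a polynomial time algorithm for rational data (Theorem 4.7). Without a bound on the number of lots, every closed set that contains a left half-line and is bounded above occurs, even for a smooth convex plan with a reflecting optimal control (Theorem 4.6). Thus, once a holding cost is present, a disconnected entry region requires neither non convexity nor lumpy purchases.

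A second store changes the picture. With $n$ lots in each store and non convex costs, the number of components can be exponential in $n$, and the entry decision is PSPACE-hard (Theorems 5.5 and 5.6). Hence, unless P = PSPACE, the algorithm for one store has no analogue for two. The hardness concerns data given in binary and answers of high precision.

The count for one store comes from comparing the generator of the value function with all affine functions at once. We also use the familiar decomposition of a monotone control into ordered stopping times (see [11]). For two stores we borrow the overall scheme of Fearnley, Ibsen-Jensen and Savani [9] for one-clock priced timed games: create exponentially many breakpoints, then encode a quantified formula on them. Their construction uses two players and charges on transitions, and neither is available here. We iterate instead the waiting interval of [7], and replace universal quantifiers by averages, as in [13].

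Section 2 states the problem and Section 3 reduces it to optimal stopping. Sections 4 and 5 treat one and two stores, and Section 6 concludes. Three technical proofs are given in the appendices.

## 2 Problem Formulation

Let $B$ be a standard Brownian motion with its augmented filtration. Fix $\lambda,\theta,\mu,\sigma>0$ and let the spot price solve
$$dX_t=\theta(\mu-X_t)\,dt+\sigma\,dB_t,\qquad X_0=x.$$
There are $d\in\{1,2\}$ stores of unit capacity, and $|c|$ denotes the sum of the coordinates of $c\in[0,1]^d$. An inventory process $C$ is adapted, left-continuous, $[0,1]^d$-valued and nondecreasing in each coordinate. The cost of the investment plan is
$$U(x,c):=\inf_{C:\,C_0=c}\mathsf E_x\Big[\int_0^\infty e^{-\lambda t}X_t\,d|C_t|+\int_0^\infty e^{-\lambda t}\big(\lambda X_t\Phi(C_t)+\Psi(C_t)\big)dt\Big].\tag{2.1}$$
The entry problem, with empty stores and in the decoupled form of [4], is
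$$V(x):=\inf_\tau\mathsf E_x\big[e^{-\lambda\tau}\big(U(X_\tau,0)-P_0\big)\big],\tag{2.2}$$
with payoff zero on $\{\tau=\infty\}$. The *entry region* is $\mathcal D:=\{V=U(\cdot,0)-P_0\}$, and $\mathcal C:=\mathbb R\setminus\mathcal D$. In [4] one has $d=1$, $\Psi=0$ and $\Phi$ strictly convex.

**Definition 2.1.** A *plan* consists of $P_0>0$ and continuous $\Phi,\Psi:[0,1]^d\to[0,\infty)$, with $\Phi$ strictly decreasing in each variable and zero at full inventory. It is *convex* if $\Phi$ is affine and $\Psi$ is convex, so that the functional in (2.1) is convex in $C$. It has $n$ *lots* if there are $0=l_0<\dots<l_n=1$ such that $\Phi$ and $\Psi$ are affine in each variable on every cell of the grid $\{l_0,\dots,l_n\}^d$.

In statements about computation, $\lambda,\theta,\mu,\sigma$ are fixed rationals. The input consists of $P_0$, the $l_k$ and the grid values of $\Phi$ and $\Psi$, all rational and written in binary.

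## 3 Reduction to Optimal Stopping and Background Material

Define the profit rate
$$\pi(x,c):=\lambda P_0+\big(\theta\mu-(\lambda+\theta)x\big)|c|-\lambda x\Phi(c)-\Psi(c).\tag{3.1}$$
Integration by parts in (2.1) gives
$$W(x,c):=\sup_{C:\,C_0=c}\mathsf E_x\int_0^\infty e^{-\lambda t}\pi(X_t,C_t)\,dt=P_0-x|c|-U(x,c).$$
We label the state before entry by $*$ and put $W_0:=W(\cdot,0)$, $W_*:=-V$ and $\pi_*:=0$. Then $\mathcal D=\{W_*=W_0\}$. Since $X$ is affine in its starting point, $W(\cdot,c)$ and $W_*$ are convex and Lipschitz.

Let $\mathbb A:=\lambda-\frac{\sigma^2}{2}\partial_x^2-\theta(\mu-x)\partial_x$ and $Rg(x):=\mathsf E_x\int_0^\infty e^{-\lambda t}g(X_t)dt$. The decreasing and increasing positive solutions of $\mathbb Au=0$ are
$$\phi(x)=\int_0^\infty t^{\lambda/\theta-1}e^{-t^2/2-t\sqrt{2\theta}(x-\mu)/\sigma}dt,\qquad\psi(x)=\phi(2\mu-x).\tag{3.2}$$
Put $F:=\psi/\phi$ and $\mathfrak m:=2/[\sigma^2(\psi'\phi-\psi\phi')]$, which is a multiple of $e^{-\theta(x-\mu)^2/\sigma^2}$. For $g$ of linear growth,
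$$Rg=\phi\cdot(H_g\circ F),\qquad H_g(y):=\int_{\mathbb R}\min(y\phi,\psi)\,g\,\mathfrak m\,dx.\tag{3.3}$$
Call a function *regular* if it is $C^{1,1}_{loc}$ and has at most linear growth. Relations involving second derivatives are understood a.e. We use two standard facts about a regular $Z$ (see [3]).

- **(F1)** On an interval where $\mathbb AZ\ge0$, the ratio $Z/\phi$ is a concave function of $F$. It is strictly concave if $\mathbb AZ>0$.
- **(F2)** If $\mathbb AZ\le0$ on an open interval and $Z\le0$ at its finite endpoints, then $Z\le0$ on the interval.

For a plan with $n$ lots, the *nodes* are $*$ and the points $i\in\{0,\dots,n\}^d$. We write $\pi_i$ and $W_i$ for $\pi$ and $W$ at the corresponding grid point. The *successors* of $i$ are obtained by raising one coordinate by one, and the successor of $*$ is $0$. Let $G_i$ be the maximum of $W_j$ over the successors of $i$, and let $\mathcal C_i:=\{W_i>G_i\}$. At the top node, $W_i=R\pi_i$ and $G_i:=-\infty$.

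**Proposition 3.1.** *For a plan with $n$ lots the following hold.*

*i) Below the top node,*
$$W_i(x)=\sup_\tau\mathsf E_x\Big[\int_0^\tau e^{-\lambda t}\pi_i(X_t)dt+e^{-\lambda\tau}G_i(X_\tau)\Big].\tag{3.4}$$

*ii) $W_i$ is regular and $f_i:=\mathbb AW_i\ge\pi_i$, with equality on $\mathcal C_i$. Moreover $f_i=f_j$ on $\{W_i=W_j\}$. Hence for a.e. $x$ there is a node $j$ with $W_j(x)=W_i(x)$ and $f_i(x)=\pi_j(x)$.*

*iii) Let $Z$ be regular. If $Z\ge G_i$ and $\mathbb AZ\ge\pi_i$, then $Z\ge W_i$. If $\mathbb AZ\le\pi_i$ on $\{Z>G_i\}$, then $Z\le W_i$.*

*Proof.* Given $u\in(0,1)^d$, round the $k$th coordinate $(1-s)l_j+sl_{j+1}$ of the inventory up to $l_{j+1}$ if $s>u_k$, and down to $l_j$ otherwise. This turns an inventory process started at a grid point into a grid-valued one. Averaging over $u$ recovers $\pi(X_t,C_t)$, so grid-valued processes suffice. They make at most $dn$ moves, and the usual backward induction for finitely many stopping times gives (3.4).

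By optimal stopping theory [14], $\mathbb AW_i\ge\pi_i$ as distributions, with equality on $\mathcal C_i$. This bounds $W_i''$ locally from above, and convexity bounds it from below (the same observation is used in [12]). The second derivatives of two regular functions agree a.e. where the functions agree. This gives ii), the last claim following by induction. For iii), apply (F2) on the components of $\{W_i>Z\}$ and of $\{Z>W_i\}$, respectively. ∎

The proofs of ii) and iii) apply to (3.4) with any affine rates. They also apply to the node $*$ of an arbitrary plan, apart from the last claim of ii).

**Proposition 3.2.** *For every plan, $\mathcal D$ is closed, is bounded above and contains a left half-line.*

*Proof.* Closedness follows from continuity. The slopes of the functions $\pi(\cdot,c)$ are bounded above by a negative constant. Hence $W_0(x)\to-\infty$ as $x\to\infty$, whereas $W_*\ge0$.

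For a plan with lots, $\mathbb AW_0\ge\pi_0$ and Dynkin's formula give
$$0\le W_*(x)-W_0(x)\le\sup_\tau\mathsf E_x\int_0^\tau e^{-\lambda t}\big(-\pi(X_t,0)\big)dt.$$
This extends to every plan by interpolating $\Phi$ and $\Psi$ on finer and finer grids. The right-hand side is nondecreasing in $x$. If it were everywhere positive it would equal $-R\pi(\cdot,0)$, which is negative for very negative $x$. So it vanishes on a left half-line. ∎

## 4 The Case $d=1$

### 4.1 Counting the Boundaries

For a function $f$, let $N(f)$ be the least $N$ such that, for *every* affine $\ell$, the set $\{f<\ell\}$ is a union of at most $N$ intervals up to a null set.

**Lemma 4.1.** *Let $N(f)<\infty$, let $\pi$ be affine and let $O$ be open. Suppose that*

*(a) every open interval on which $f<\pi$ a.e. lies in $O$;*

*(b) every component of $O$ meets $\{f<\pi\}$ in a set of positive measure.*

*Let $\bar f$ equal $\pi$ on $O$ and $f$ elsewhere. Then $O$ has at most $N(f)$ components, and $N(\bar f)\le N(f)+1$. The same holds with $\mathbb R$ replaced by an open interval.*

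*Proof.* By (a) and (b), each component of $O$ contains one of the open intervals that make up $\{f<\pi\}$. This proves the first claim.

Fix an affine $\ell$ and let $J:=\{\pi<\ell\}$, an interval with at most one finite endpoint. By (a), $f\ge\pi$ a.e. outside $O$. Therefore, up to a null set,
$$\{\bar f<\ell\}=(J\cap O)\cup\big(J\cap\{f<\ell\}\big).$$
The second set consists of at most $N(f)$ intervals. On $J$ the inequality $f<\pi$ implies $f<\ell$, so by (b) each component of $O$ contained in $J$ meets one of these intervals. At most one other component of $O$ meets $J$, namely the one containing its endpoint. The union thus consists of at most $N(f)+1$ intervals. ∎

**Proposition 4.2.** *For a one-store plan with $n$ lots, $\mathcal C$ has at most $n+1$ components.*

*Proof.* Number the node $*$ as $-1$. We apply Lemma 4.1 to $f_{k+1}$, $\pi_k$ and $\mathcal C_k=\{Z>0\}$, where $Z:=W_k-W_{k+1}\ge0$. On an open interval where $f_{k+1}<\pi_k$ we have $\mathbb AZ>0$, so $Z>0$ there by (F1). This is (a). If $f_{k+1}\ge\pi_k$ on a component of $\mathcal C_k$, then $\mathbb AZ\le0$ there, contradicting (F2). This is (b).

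By Proposition 3.1, $\bar f=f_k$. As $N(f_n)=1$, induction gives $N(f_0)\le n+1$, and a final application bounds the number of components of $\mathcal C=\mathcal C_{-1}$. ∎

### 4.2 A Family of Convex Plans

For $\gamma\in\mathbb R$ set
$$z(\gamma):=\frac{\int_{-\infty}^\gamma x\,\psi\,\mathfrak m\,dx}{\int_{-\infty}^\gamma\psi\,\mathfrak m\,dx},\qquad p_\gamma(x):=(x-z(\gamma))\mathbf 1_{\{x<\gamma\}}.$$
The function $z$ is smooth, $z(\gamma)<\gamma$ and $z'>0$.

**Lemma 4.3.** *Let $\beta\in\mathbb R$ and let $\Lambda$ be a finite positive measure with compact support. There is a convex plan with $W_0=(\lambda+\theta)Rf$, where*
$$f(x):=\beta-x-\int p_\gamma(x)\,\Lambda(d\gamma).\tag{4.1}$$
*If $\Lambda$ consists of at most $n$ atoms, the plan has $n$ lots. If $\Lambda$ is given by a smooth positive density on a compact interval, then $\Psi\in C^\infty$, $\Psi''>0$, and reflection at a smooth strictly increasing boundary is optimal in (2.1) from $c=0$.*

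*Proof.* We have $\int p_\gamma\psi\,\mathfrak m=0$, and $p_\gamma$ changes sign once, from negative to positive. The weight $\min(y/F,1)$ is nonincreasing. So (3.3) shows that $Rp_\gamma\le0$, with equality on $[\gamma,\infty)$. Hence $R[(x-z(\gamma))\mathbf 1_{\{x\ge\gamma\}}]$ is an excessive majorant of $R[x-z(\gamma)]$, equal to it on $[\gamma,\infty)$ and annihilated by $\mathbb A$ elsewhere. It is therefore the value of
$$\sup_\tau\mathsf E_x\int_\tau^\infty e^{-\lambda t}(X_t-z(\gamma))\,dt,\tag{4.2}$$
and the hitting time of $[\gamma,\infty)$ is optimal.

Let $M$ be the mass of $\Lambda$ and let $\Gamma$ be the quantile function of $\Lambda/M$ (any constant if $M=0$). Put
$$\pi(x,c):=(\lambda+\theta)\Big[\beta-x-M\int_c^1\big(x-z(\Gamma(s))\big)ds\Big].$$
This has the form (3.1) with
$$\lambda\Phi(c)=(\lambda+\theta)(1+M)(1-c),\qquad\Psi'=\theta\mu+(\lambda+\theta)M\,z\circ\Gamma.$$
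For large $P_0$ we have $\Psi\ge0$, so this is a convex plan, with the stated regularity.

For $C$ started at $0$ let $\tau_s:=\inf\{t:C_t>s\}$. The profit of $C$ is
$$R\pi(\cdot,0)(x)+(\lambda+\theta)M\int_0^1\mathsf E_x\int_{\tau_s}^\infty e^{-\lambda t}\big(X_t-z(\Gamma(s))\big)dt\,ds.$$
Each inner term is maximised by the hitting time $\tau_s^\circ$ of $[\Gamma(s),\infty)$. These times increase with $s$, so they are realised together by $C_t=\mathrm{Leb}\{s:\tau_s^\circ<t\}$, which is reflection at $\Gamma$. Inserting the value of (4.2) gives (4.1). ∎

**Lemma 4.4.** *Let $g$ have linear growth and vanish outside $(a,b)$, where $a\in\mathbb R$. Suppose that either*

- *$b=\infty$, the successive signs of $g$ are $+,-$, and $\int g\phi\,\mathfrak m=0$; or*
- *$b<\infty$, the successive signs of $g$ are $+,-,+$, and $\int g\phi\,\mathfrak m=\int g\psi\,\mathfrak m=0$.*

*Then $Rg<0$ on $(a,b)$ and $Rg=0$ elsewhere.*

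*Proof.* By (3.3), $Rg$ vanishes outside $(a,b)$. In the first case let $g$ change sign at $x_1$. For $y>F(a)$,
$$H_g(y)=\int\big[\min(y,F)-\min(y,F(x_1))\big]g\phi\,\mathfrak m<0.$$
In the second case $H_g$ and $H_g'$ vanish at $F(a)$ and $F(b)$. By (F1), $H_g$ is strictly concave on the two outer pieces, and so negative there. It is convex on the middle piece, and so negative there too. ∎

### 4.3 The Possible Entry Regions

**Theorem 4.5.** *A set is the entry region of a one-store plan with $n$ lots if and only if it is the union of a half-line $(-\infty,a]$ and at most $n$ compact intervals, which may be single points. The plan can always be chosen convex.*

*Proof.* Necessity follows from Propositions 3.2 and 4.2. Conversely, let $D$ be such a set. Write its complement as $(a_0,\infty)\cup\bigcup_{k=1}^r(a_k,b_k)$, where $r\le n$ and $b_k\le a_{k-1}$. Choose $\beta>a_0$ so that $\ell_0(x):=\beta-x$ satisfies $\int_{a_0}^\infty\ell_0\phi\,\mathfrak m=0$.

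*Step 1.* Suppose that $\ell_{k-1}$ is affine, strictly decreasing and positive at $a_{k-1}$. Write $(a,b)=(a_k,b_k)$. For $\gamma\in(a,b]$ we have $\int_a^bp_\gamma\psi\,\mathfrak m>0$. So there is a unique $t>0$, continuous in $\gamma$, for which $g:=\ell_{k-1}-tp_\gamma$ satisfies $\int_a^bg\psi\,\mathfrak m=0$. Consider
$$\int_a^bg\phi\,\mathfrak m=\int_a^b\frac gF\,\psi\,\mathfrak m .$$
As $\gamma\downarrow a$, the measure $tp_\gamma\psi\,\mathfrak m\,dx$ on $(a,b)$ becomes positive and concentrates at $a$, where $1/F$ is largest. So the integral is negative for $\gamma$ near $a$. For $\gamma=b$, both $g$ and $1/F$ are strictly decreasing, so it is positive. Choose $\gamma_k\in(a,b)$ at which it vanishes, and let $t_k$ be the corresponding $t$.

Now $g$ changes sign at least twice on $(a,b)$, since otherwise a nonzero combination of $\phi$ and $\psi$ would have the sign of $g$. It is positive on $[\gamma_k,b)$. On $(a,\gamma_k)$ it equals the strictly decreasing function $\ell_k:=\ell_{k-1}-t_k(x-z(\gamma_k))$. Its signs are therefore $+,-,+$, and $\ell_k(a_k)>0$. The construction can continue.

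*Step 2.* Apply Lemma 4.3 with $\Lambda=\sum t_k\delta_{\gamma_k}$. The function $f$ is positive on $D$, and its restriction to each component of $\mathbb R\setminus D$ satisfies Lemma 4.4. Hence $Z:=(\lambda+\theta)R(f\mathbf 1_D)$ satisfies $Z\ge W_0$, with equality exactly on $D$. Also $\mathbb AZ\ge0$, with equality off $D$. Proposition 3.1 iii) gives $Z=W_*$, and so $\mathcal D=D$. ∎

**Theorem 4.6.** *A set $D$ is the entry region of a one-store plan if and only if it is closed, is bounded above and contains a left half-line. The plan can be chosen so that:*

*i) it is convex, with $\Psi\in C^\infty$ and $\Psi''>0$;*

*ii) after entry, reflection at a smooth strictly increasing boundary is optimal;*

*iii) every optimal rule enters no later than the first visit of $X$ to the interior of $D$.*

*Proof.* Necessity is Proposition 3.2. For the converse let $a_0:=\max D$ and take $\alpha<a_0$ with $(-\infty,\alpha]\subset D$. Choose smooth functions $u,\chi\ge0$, with $\chi$ and $\chi'$ bounded, such that
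$$\{u>0\}=(\alpha,a_0)\setminus D,\qquad\{\chi>0\}=\big(\operatorname{int}D\cap(\alpha,\infty)\big)\cup(a_0,\infty).$$
Let $g:=\varepsilon(\chi-\mathbb Au)$, with $\varepsilon>0$ so small that $\sup|g'|<1$. Note that $g(\alpha)=g(a_0)=0$.

For $b\ge a_0$ consider the function equal to $g$ on $[a_0,b]$ and to $g(b)+b-x$ beyond $b$. Its integral against $\phi\,\mathfrak m$ over $(a_0,\infty)$ is negative for $b=a_0$ and has a positive limit as $b\to\infty$. Fix $b>a_0$ for which it vanishes.

On $[\alpha,b]$ solve the linear equation
$$Y'(x)=-\frac{Y(x)+g'(x)}{x-z(x)},\qquad Y(b)=1.$$
Since $Y'<0$ wherever $Y\ge1$, we have $Y\ge1$ and $Y'<0$ throughout. Apply Lemma 4.3 with $\Lambda(d\gamma)=-Y'(\gamma)d\gamma$ on $[\alpha,b]$ and $\beta=b+g(b)$. This gives i) and ii).

By (4.1), $f=g(b)+b-x$ on $[b,\infty)$. On $[\alpha,b]$ we have $f'=-Y-(x-z(x))Y'=g'$, so $f=g$ there. On $(-\infty,\alpha)$ we have $f=Y(\alpha)(\alpha-x)>0$. Set
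$$Z:=(\lambda+\theta)\big[Rf+\varepsilon u-R(f\mathbf 1_{(a_0,\infty)})\big].$$
By Lemma 4.4, $Z\ge W_0$, with equality exactly on $D$. The function $\mathbb AZ/(\lambda+\theta)$ equals $f$ on $(-\infty,\alpha)$, equals $\varepsilon\chi$ on $(\alpha,a_0)$, and vanishes beyond $a_0$. It is thus positive a.e. on $\operatorname{int}D$ and zero elsewhere. Hence $Z=W_*$ and $\mathcal D=D$. By Dynkin's formula, a rule $\tau$ loses at least $\mathsf E_x\int_0^\tau e^{-\lambda t}\mathbb AZ(X_t)dt$ against the optimum, which proves iii). ∎

In the plans of Lemma 4.3, high prices trigger purchases while low prices favour entry. This opposition is what makes $f$ oscillate.

Lemma 4.1 does not refer to the diffusion, so its bound survives numerical approximation. This leads to the following result, proved in Appendix A.

**Theorem 4.7.** *For a one-store plan with rational data and finitely many lots, and rational $x$, the numbers $U(x,0)$ and $V(x)$ can be computed to within $2^{-b}$ in time polynomial in $b$, $|x|$ and the length of the input.*

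## 5 The Case $d=2$

Near the price $\mu$ and over short times, $X$ behaves like a Brownian motion and discounting is negligible. We first work with the limiting problems, and return to (2.2) in Section 5.4.

### 5.1 Formulation of Auxiliary Problems

For convex Lipschitz $f$ and $\kappa>0$, let
$$S_\kappa f(y):=\sup_\Xi\mathsf E\big[f(y+\Xi)-\kappa\Xi^2\big],\tag{5.1}$$
where $\Xi$ ranges over centred random variables with at most two values. This is the value of stopping a Brownian motion when waiting costs $\kappa$ per unit time. Equivalently, $S_\kappa f-\kappa y^2$ is the concave envelope of $f-\kappa y^2$. Thus $S_\kappa f$ is convex, keeps the Lipschitz bound of $f$, and satisfies $(S_\kappa f)''\le2\kappa$, with equality on $\{S_\kappa f>f\}$.

A grid point $i$ *sees* $j\ne i$ if $i\le j$ coordinatewise.

**Definition 5.1.** A *layout* of side $n$ is the grid $\{0,\dots,n\}^2$ with some points, other than $(0,0)$ and $(n,n)$, marked in one of two ways.

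- A *terminal* carries an affine function $w_i$ and sees no marked point.
- A *waiting point* carries a cost $\kappa_i>0$ and sees some terminal. Its value is $w_i:=S_{\kappa_i}\max_jw_j$, the maximum being over the marked points that it sees.

The *value of the layout* is the maximum of all the $w_i$.

We call the leading coefficient of a parabola its *curvature*. The envelope description gives two rules for a waiting point $i$.

- **(R1)** A parabola of curvature at most $\kappa_i$ which dominates the values of all marked points seen by $i$ also dominates $w_i$.
- **(R2)** If $w_i$ is at least a parabola of curvature $\kappa_i$ at two points, then it is so between them.

To *juxtapose* layouts $\mathcal L_1,\dots,\mathcal L_p$, place them in order along the antidiagonal of a larger square, in disjoint rows and columns. No layout then sees another. For $s\le t$, let $[s,t]$ be the coordinatewise minimum of the lower corners of $\mathcal L_s$ and $\mathcal L_t$. Of the existing marked points it sees exactly those in $\mathcal L_s,\dots,\mathcal L_t$. It sees another point $[s',t']$ exactly when $s\le s'\le t'\le t$. Marking such points leaves existing values unchanged. After doing so we add an empty border.

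We now introduce local coordinates. Let $h>0$ be small and $q(\xi):=4\xi^2-6\xi$. For words $\omega\in\{+,-\}^j$ define functions of $y$ by
$$\xi_\emptyset=y,\quad g_\emptyset=0,\qquad\xi_{\omega\pm}=\frac{\pm\xi_\omega-2}{h},\quad g_{\omega\pm}=g_\omega+h^{3j}q(\pm\xi_\omega).\tag{5.2}$$
The $2^j$ *windows* $\{|\xi_\omega|\le5\}$ are disjoint subintervals of $[-5,5]$. The *profile* of a function $w$ at $\omega$ is the function $w^\omega$ defined by
$$w=g_\omega+h^{3j}w^\omega(\xi_\omega).$$
A profile of curvature $k$ corresponds to a parabola of curvature $4\sum_{i<j}h^i+h^jk$, whatever the word of length $j$. We call this number the *relative cost $k$ at level $j$*. Rules (R1) and (R2) then apply to profiles and relative costs, at all $2^j$ words at once.

We write $\omega|i$ for the prefix of length $i$. In Sections 5.2 and 5.3, constants implied by $O(\cdot)$ are absolute and $h$ is smaller than an absolute constant.

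### 5.2 Copying an Affine Function into Every Window

**Proposition 5.2.** *Let $j\ge0$, let $\ell$ be affine with coefficients of modulus at most $100$, and let $|s_i|\le h^{3i}$ for $0\le i<j$. There is a layout of side $5j+2$ whose value $w$ satisfies, for every $\omega\in\{+,-\}^j$,*
$$w\le g_\omega+\sum_{i<j}s_i\xi_{\omega|i}+h^{3j}\ell(\xi_\omega)\quad\text{on }\mathbb R,$$
*with equality on the window of $\omega$. Its costs are relative costs in $[1/2,4]$ at levels below $j$.*

*Proof.* Put $s_j=0$. In this proof only, profiles at a word $\omega$ of length $i$ are taken with $g_\omega+\sum_{i'\le i}s_{i'}\xi_{\omega|i'}$ in place of $g_\omega$.

*Step 1: cells.* For integers $a,b\ge0$ with $a+b\le j$, place a *cell* of level $j-a-b$ at $\mathbf z=(5a+b,\,a+5b)$. Its *outputs* are $\mathbf z+(1,0)$ and $\mathbf z+(0,1)$, and it has two *target lines*. For the cell at the origin both lines are $\ell$. Every other cell has a *type* $t$, equal to $1$ for even $a$ and to $3$ for odd $a$, and its lines are $t(\pm8\xi-19)$. A cell of positive level has *children* at $\mathbf z+(5,1)$ and $\mathbf z+(1,5)$, of different types. The outputs of a cell of level $0$ are terminals, carrying its target lines plus $s_0y$.

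*Step 2: tangencies.* The even parabola
$$E_{t,k}(\xi):=k\xi^2+16t^2/k-19t$$
is tangent to the two lines of type $t$ at $\pm4t/k$. For $t\in\{1,3\}$ one has $q-E_{t,t}=(4-t)(\xi-t)^2$.

Let $L$ be a target line of level $i\ge1$. By (5.2), the profile $L$ at $\omega\pm$ corresponds to the profile $q_L(\pm\xi)$ at $\omega$, where
$$q_L(\xi):=q(\xi)+h^3L\Big(\frac{\xi-2}{h}\Big)+h^{2-3i}s_i(\xi-2)=4\xi^2-2\beta\xi+c.$$
Here $\beta=3+O(h^2)$ and $c=O(h^2)$. The parabola $E_{t,k}$ is tangent to $q_L$ when
$$c-\frac{\beta^2}{4-k}-\frac{16t^2}{k}+19t=0.\tag{5.3}$$
At $(\beta,c,k)=(3,0,t)$ the left side vanishes, and its $k$-derivative is $15$ or $7$. So (5.3) has a root $k=k(t,L)=t+O(h^2)$, and then
$$q_L-E_{t,k}=(4-k)(\xi-u)^2,\qquad u=t+O(h^2).\tag{5.4}$$

Let $L^-,L^+$ be the lines of one cell, in order of slope. Then $q_{L^+}-q_{L^-}$ is a nonnegative multiple of $\xi-2$. Also $E_{t,k}(\xi)$ is strictly decreasing in $k$ near $t$ when $|\xi|\le7/2$. Evaluating at the points of tangency gives
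$$k(1,L^-)\le k(1,L^+),\qquad k(3,L^+)\le k(3,L^-).$$

*Step 3: costs.* Consider a cell of level $i\ge1$ whose children at $\mathbf z+(5,1)$ and $\mathbf z+(1,5)$ have types $t$ and $t'$. By Step 2 we can name its lines $L_1,L_2$ so that $k(t,L_1)\le k(t,L_2)$ and $k(t',L_2)\le k(t',L_1)$. Mark six waiting points with the following relative costs at level $i-1$.

| offset from $\mathbf z$ | $(1,0)$ | $(0,1)$ | $(3,0)$ | $(3,1)$ | $(0,3)$ | $(1,3)$ |
|---|---|---|---|---|---|---|
| relative cost | $4$ | $4$ | $k(t,L_1)$ | $k(t,L_2)$ | $k(t',L_2)$ | $k(t',L_1)$ |

Assign $L_1$ to the output $(1,0)$ and $L_2$ to the output $(0,1)$.

Cells of equal level differ by multiples of $(4,-4)$, so they do not see each other. Comparing coordinate sums shows that no cell sees one of higher level. Among the outputs of level $i-1$, the points $(3,0)$ and $(3,1)$ see exactly those of the first child, and $(0,3)$ and $(1,3)$ see exactly those of the second.

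*Step 4: induction.* We claim that at every word of length $i$:

- **(I)** each output of level $i$ has profile at most its line, with equality on $[-5,5]$;
- **(II)** every other marked point of level at most $i$ has profile at most $\Sigma(\xi):=\xi^2/2-100$.

This is clear for $i=0$. Assume it for $i-1$ and work at a word $\omega$ of length $i-1$. All the parabolas $E_{t,k}$ in use dominate $\Sigma$.

By (R1) and (R2), the profile of $(3,1)$ is at most $E_{t,k(t,L_2)}$, with equality on $[-7/2,7/2]$. The parabola $E_{t,k(t,L_1)}$ has no greater curvature, so by (R1) it also dominates that profile. Hence the profile of $(3,0)$ is at most $E_{t,k(t,L_1)}$, with equality on $[-7/2,7/2]$. The points $(1,3)$ and $(0,3)$ are treated in the same way.

The output $(1,0)$ sees only $(3,0)$, $(3,1)$, $(1,3)$ and points of lower level. Each of their profiles lies below $E_{t,k(t,L_1)}$ or $E_{t',k(t',L_1)}$, and hence below both parabolas $q_{L_1}(\pm\xi)$. By (5.4), equality is attained near $\pm1$ and near $\pm3$. By (R1) and (R2), the profile of the output is at most $q_{L_1}(\pm\xi)$, with equality for $|\xi\mp2|\le5h$. This is (I) at $\omega\pm$. The other output is symmetric.

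Finally, each point in (II) has profile at $\omega$ below some $E_{t,k(t,L)}$ with $L$ of level $i$. By (5.4), its profile at $\omega\pm$ is at most
$$L(\xi)-(4-k)h^{-3}(2-u+h\xi)^2.$$
For $|\xi|\ge300$ we have $L\le\Sigma$. For $|\xi|\le300$ the subtracted term is at least $h^{-3}/8$. So (II) holds for small $h$.

Every marked point is an output of the cell at the origin or is seen by one. Thus (I) at level $j$ proves the proposition. ∎

### 5.3 Evaluating a Quantified Formula

Identify $+$ with $1$ and "true", and $-$ with $-1$ and "false". For $m\ge1$ and $0\le r\le m$, consider
$$\mathcal Q(\omega_1,\dots,\omega_r)=Q_{r+1}\omega_{r+1}\cdots Q_m\omega_m\ \Upsilon(\omega_1,\dots,\omega_m),\tag{5.5}$$
where the $Q_i$ are quantifiers and $\Upsilon$ is a disjunction of $T$ conjunctions of three literals, with repetitions allowed. For $r=0$, deciding the truth of such a formula is PSPACE-complete. This is the complement of the conjunctive form of the problem in [15].

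For words of length $m$, let $v_\omega\in\{0,1\}$ be the truth value of $\Upsilon$. For words of length $j$ with $r\le j<m$, let $v_\omega$ be the maximum of $v_{\omega+}$ and $v_{\omega-}$ if $Q_{j+1}=\exists$, and their mean otherwise. At length $r$ we then have $v_\omega=1$ if $\mathcal Q(\omega)$ is true, and $0\le v_\omega\le1-2^{-m}$ if it is false.

A layout *carries $v$ at level $j$*, with strength $\varepsilon$ and error $\rho$, if its value $w$ satisfies
$$\begin{aligned}w^\omega(\xi)&\le\varepsilon(v_\omega+\rho)+14\xi^2&&(\xi\in\mathbb R),\\ w^\omega(\xi)&\ge\varepsilon(v_\omega-\rho)-14\xi^2&&(|\xi|\le1)\end{aligned}\tag{5.6}$$
for all words of length $j$.

**Proposition 5.3.** *Let $h=h_1 16^{-m}$, with $h_1$ a sufficiently small absolute rational constant. There is a layout of side $O(m(T+m-r+1))$ that carries $v$ at level $r$, with*
$$h(h^3/8)^m\le\varepsilon\le h,\qquad\rho\le10^{-4}2^{-m}.$$

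*Proof.* *Step 1: level $m$.* For each conjunction apply Proposition 5.2 with $j=m$ and $\ell=-h/2$. Each literal $\omega_i$ contributes $h^{3m+1}/4$ to $s_{i-1}$, and each literal $\neg\omega_i$ contributes $-h^{3m+1}/4$. By (5.2),
$$\xi_{\omega|i-1}=\omega_i(2+h\xi_{\omega|i})=2\omega_i+O(h)(1+|\xi_\omega|).$$
Up to an error $O(h^2)(1+|\xi|)$, the resulting bound on the profile equals $h$ if the conjunction holds, and is at most $0$ otherwise. Juxtapose these layouts and one more, with $\ell=0$ and all $s_i=0$. The result carries $v$ at level $m$, with $\varepsilon=h$ and $\rho=O(h)$.

*Step 2: a perturbation rule.* Suppose a waiting point has relative cost equal to the curvature of a parabola $p$, and the maximum of the profiles it sees is $\max(f_1,f_2)$. Let $u_2-u_1\ge2$ and $|\alpha_1|,|\alpha_2|\le\alpha$. Suppose that, for $s=1,2$,
$$f_s(u_s)\ge p(u_s)+\alpha_s-e,\qquad f_s\le p+\alpha_s+e-(\xi-u_s)^2.\tag{5.7}$$
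Let $L$ be affine with $L(u_s)=\alpha_s$. Then $|L'|\le\alpha$, so $\alpha_s-(\xi-u_s)^2\le L+\alpha^2$. By (R1) and (R2), the profile of the point is at most $p+L+e+\alpha^2$ on $\mathbb R$, and at least $p+L-e$ on $[u_1,u_2]$.

*Step 3: from level $j+1$ to level $j$.* Let $\mathcal L_3$ carry $v$ at level $j+1$ with parameters $\varepsilon,\rho$. Put $\alpha:=h^3\varepsilon$ and
$$p_1:=q+2(\xi-2)^2=6\xi^2-14\xi+8,\qquad p_2:=p_1+7(\xi+1)^2=13\xi^2+15.$$
Let $\mathcal L_1,\mathcal L_2,\mathcal L_4,\mathcal L_5$ be given by Proposition 5.2 at level $j$, with all $s_i=0$, for the lines
$$26\xi+2,\qquad-38\xi-16,\qquad38\xi-16,\qquad-26\xi+2.$$
The first line is $p_2-13(\xi-1)^2$ and the second is $p_1-6(\xi+2)^2$. The other two are their mirror images. Juxtapose the five layouts and give $[2,3]$ and $[3,4]$ relative cost $6$ at level $j$.

Fix $\omega$ of length $j$. By (5.2) and (5.6), the profile of $\mathcal L_3$ at $\omega$ is at most
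$$q+\alpha(v_{\omega+}+\rho)+14h(\xi-2)^2,$$
and at $\xi=2$ it is at least $q(2)+\alpha(v_{\omega+}-\rho)$. Step 2 therefore applies to $[2,3]$ with $p=p_1$, $u_1=-2$, $u_2=2$, $e=\alpha\rho$ and $L=\alpha v_{\omega+}(\xi+2)/4$.

It follows that the profile of $[2,3]$ satisfies (5.7) with $p=p_2$, $u_1=-1$, $\alpha_1=\alpha v_{\omega+}/4$ and $e=\alpha\rho+2\alpha^2$. Symmetrically, the profile of $[3,4]$ satisfies (5.7) with $u_2=1$ and $\alpha_2=\alpha v_{\omega-}/4$.

- If $Q_{j+1}=\forall$, discard $\mathcal L_1$ and $\mathcal L_5$ and give $[2,4]$ relative cost $13$. By Step 2 its profile is close to $p_2+L$, where $L(0)=\alpha(v_{\omega+}+v_{\omega-})/8$.
- If $Q_{j+1}=\exists$, give $[1,3]$ and $[3,5]$ relative cost $13$. By Step 2 their profiles are close to $p_2+L_\pm$, where $L_\pm(0)=\alpha v_{\omega\pm}/8$. The value of the layout is the larger of the two.

In both cases "close" means an error of at most $\alpha\rho+3\alpha^2$, from above on $\mathbb R$ and from below on $[-1,1]$. Each affine term differs from its value at $0$ by at most $\xi^2+\alpha^2$. Now subtract $15h^{3j}$ from all terminals, which lowers all these profiles by $15$. The new layout carries $v$ at level $j$, with strength $\alpha/4$ or $\alpha/8$ and error at most $8\rho+O(\alpha)$.

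After $m-r$ steps the error is $O(8^mh)$, and the stated bounds follow. ∎

We next attach the entry decision. Put $\zeta:=2^{-m}\varepsilon$, so that $\varepsilon\rho\le10^{-4}\zeta$; we may assume $\zeta\le10^{-3}$. Juxtapose the layout just built and that of Proposition 5.2 for the line $\varepsilon+\xi$ at level $r$, with all $s_i=0$. Mark $\mathsf a:=[1,1]$ and $\mathsf b:=[2,2]$ with relative cost $14$ at level $r$. Every other marked point is seen by $\mathsf a$ or $\mathsf b$.

By (R1), $w_{\mathsf a}$ still satisfies (5.6), and $w_{\mathsf b}^\omega\le\varepsilon+\xi$ with equality on $[-5,5]$. All costs lie in $[1/2,\kappa_{\mathsf b}]$, and all terminal coefficients have modulus at most $200$.

Let $k:=4/\zeta$. Give the node $*$ the relative cost $k$ at level $r$, and give every unmarked grid point the relative cost $2k$. Define $w_i$ as for a waiting point when $i=*$, which sees the whole grid, and when $i$ is unmarked and sees a terminal. In particular,
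$$w_*=S_{\kappa_*}\max(w_{\mathsf a},w_{\mathsf b}),\qquad w_0=S_{\kappa_0}\max(w_{\mathsf a},w_{\mathsf b}).$$
The following two estimates hold at each word $\omega$ of length $r$.

**(W)** *If $\mathcal Q(\omega)$ is true, then $w_*^\omega(0)-w_0^\omega(0)\ge\zeta/200$.*

Indeed, stopping at $\xi=\pm\zeta/16$ gives $w_*^\omega(0)\ge\varepsilon+\zeta/64-\varepsilon\rho-\zeta^2$. On the other hand, the parabola
$$\varepsilon+\varepsilon\rho+\frac\xi2+2k\xi^2+\frac1{16(2k-14)}$$
dominates both $w^\omega_{\mathsf a}$ and $w^\omega_{\mathsf b}$. So $w_0^\omega(0)\le\varepsilon+\varepsilon\rho+\zeta/120$.

**(E)** *Let $\xi_0=\zeta$, or let $\xi_0=0$ and $\mathcal Q(\omega)$ be false. Then $w_*^\omega=w_{\mathsf b}^\omega\ge w_{\mathsf a}^\omega+\zeta/4$ for $|\xi-\xi_0|\le\zeta/2$.*

Indeed, for such $\xi$ we have $\varepsilon+\xi-\varepsilon v_\omega\ge\zeta/2$. The parabola $s\mapsto\varepsilon+s+k(s-\xi)^2$ dominates $w_{\mathsf b}^\omega$ and touches it at $\xi$. Since $14s^2\le28\xi^2+28(s-\xi)^2$, it exceeds $w_{\mathsf a}^\omega$ everywhere by at least
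$$\frac\zeta2-\frac1{4(k-28)}-\varepsilon\rho-63\zeta^2\ge\frac\zeta4.$$
Now apply (R1).

### 5.4 Return to the Original Entry Problem

Let $n$ be the side of the final layout, let $J:=600n(\lambda+\theta)/\sigma$, and let $\eta>0$ be small. For a function $w$ write
$$\tilde w(x):=\eta\,w\Big(\frac{x-\mu}{\sigma\eta}\Big).$$
Choose rationals $\kappa_i'$ with $|\kappa_i'-\kappa_i|\le\eta$ and define affine rates by
$$\hat\pi_i:=\begin{cases}\mathbb A\tilde w_i&\text{at terminals},\\ -\kappa_i'/\eta&\text{at the other grid points},\\ -\kappa_*'/\eta+2Jx&\text{at }*.\end{cases}$$
Let $\hat W_i$ solve (3.4) with these rates. The next estimate is proved in Appendix B.

**Proposition 5.4.** *There is $K$, depending only on $\lambda,\theta,\mu,\sigma$, such that for $0<\delta\le1/2$ and $0<\eta\le\delta^3/(Kn^3)$,*
$$\big|\eta^{-1}\hat W_i(\mu+\sigma\eta y)-w_i(y)\big|\le K\delta,\qquad|y|\le5,$$
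*at every node where $w_i$ is defined.*

**Theorem 5.5.** *Given $\mathcal Q$ as in (5.5), there are a two-store plan with $O(m(T+m-r+1))$ equal lots and disjoint intervals $I_\omega$, $\omega\in\{+,-\}^r$, with midpoints $x_\omega$, such that:*

*i) every $I_\omega$ meets $\mathcal D$;*

*ii) if $\mathcal Q(\omega)$ is false, then $x_\omega\in\mathcal D$;*

*iii) if $\mathcal Q(\omega)$ is true, then $U(x_\omega,0)-P_0-V(x_\omega)\ge2^{-p(m+T)}$, for a fixed polynomial $p$.*

*If $r=0$ then $x_\emptyset=\mu$. For rational $\lambda,\theta,\mu,\sigma$, the plan can be computed from $\mathcal Q$ in polynomial time.*

*Proof.* *Step 1: the plan.* Put $\pi_i:=\frac{\lambda+\theta}J(\hat\pi_i-\hat\pi_*)$, so that $\pi_*=0$. At $c=i/n$ this has the form (3.1) with
$$\lambda\Phi(c)=(\lambda+\theta)\big(2-|c|-\hat\pi_i'/J\big).$$
The slopes satisfy $|\hat\pi_i'|\le J/(3n)$, and $\hat\pi_i'=0$ at the top node. So $\Phi$ is strictly decreasing on the grid and vanishes at $(1,1)$. The intercepts determine $\Psi$, which is nonnegative for large $P_0$. Extend both functions bilinearly.

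For this plan $W_i=\frac{\lambda+\theta}J(\hat W_i-R\hat\pi_*)$, so $\mathcal D=\{\hat W_*=\hat W_0\}$. Let $I_\omega$ be the image of the window of $\omega$ under $y\mapsto\mu+\sigma\eta y$.

Set $\Delta:=\kappa_*-\kappa_{\mathsf b}\ge h^r$ and $a:=h^r\zeta/2$. Choose $\delta\le1/2$ with
$$2K\delta<\min\big(h^{3r}\zeta/400,\ \Delta a^2/2\big).$$
Then choose $\eta$ as in Proposition 5.4, and also below a sufficiently small multiple of $\Delta/n$. Both can be taken rational and of polynomial bit length. The only irrational costs come from the roots of (5.3), which can be approximated by bisection. The construction therefore takes polynomial time.

*Step 2: waiting.* If $\mathcal Q(\omega)$ is true, (W) and Proposition 5.4 give $(\hat W_*-\hat W_0)(x_\omega)\ge\eta h^{3r}\zeta/400$. This proves iii).

*Step 3: entering.* Let $\xi_0$ be as in (E), let $y_0$ satisfy $\xi_\omega(y_0)=\xi_0$, and put
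$$Z(y):=\eta^{-1}(\hat W_*-\hat W_{\mathsf b})(\mu+\sigma\eta y),\qquad|y-y_0|\le a.$$
By (E) and Proposition 5.4, $0\le Z\le2K\delta$ and $\hat W_{\mathsf b}>\hat W_{\mathsf a}$ on this interval.

Where $Z>0$, no marked node $i$ has $\hat W_i=\hat W_*$, because $\hat W_i\le\max(\hat W_{\mathsf a},\hat W_{\mathsf b})$. All other nodes have cost at least $\kappa_*$. Proposition 3.1 ii) therefore gives, a.e. on $\{Z>0\}$,
$$\lambda\eta Z+\theta\eta yZ'-\frac{Z''}{2\eta}=\mathbb A(\hat W_*-\hat W_{\mathsf b})\le-\frac\Delta\eta+O(n),$$
with constants depending on $\lambda,\theta,\mu,\sigma$. The rates have slopes $O(n)$, so $Z'=O(n)$. By the choice of $\eta$, it follows that $Z''\ge\Delta$ on $\{Z>0\}$.

Suppose that $Z(y_0)>0$, and move from $y_0$ in a direction in which the derivative is nonnegative. Then $Z$ stays positive and reaches at least $\Delta a^2/2>2K\delta$ at the endpoint, a contradiction. So $Z(y_0)=0$. Since $\hat W_{\mathsf b}\le\hat W_0\le\hat W_*$, the corresponding price lies in $\mathcal D$. This proves i) and ii). ∎

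**Theorem 5.6.** *i) There is $c>0$ such that, for all large $n$, the greatest number of components of the entry region of a two-store plan with $n$ lots lies between $2^{cn}$ and $72^{2n+1}$.*

*ii) Fix rational $\lambda,\theta,\mu,\sigma>0$. For two-store plans with finitely many lots and data in binary, deciding whether $\mu\in\mathcal D$ is PSPACE-hard. If $U(\mu,0)$ and $V(\mu)$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the length of the input, then $\mathrm P=\mathrm{PSPACE}$.*

*Proof.* Apply Theorem 5.5 with $r=m$ and $\Upsilon=\omega_1\vee\neg\omega_1$. The plan has $O(m)$ lots, and each of the $2^m$ intervals $I_\omega$ contains a boundary point of $\mathcal D$. This gives the lower bound in i). The upper bound is proved in Appendix B. For ii), apply Theorem 5.5 with $r=0$ and recall that PSPACE is closed under complement. ∎

## 6 Conclusion

With one store, the two components found in [4] are the first case of a general rule: $n$ lots allow at most $n+1$ components, in arbitrary positions. When holding costs are allowed, convex plans already realise every possible entry region. With two stores and non convex costs, the list of free boundaries can be exponentially long, and even the decision at a single price is PSPACE-hard.

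The two-store examples use costs of very different sizes and exponentially short waiting intervals, so they say nothing against computation at moderate accuracy. We do not know whether exponential growth or hardness persists for convex plans with two stores, or for plans with $\Psi=0$.

## Appendix A. Proof of Theorem 4.7

Number the node $*$ as $-1$. Let $\operatorname{conc}H$ be the least nonnegative concave majorant of $H$ on $[0,\infty)$. By [3, Prop. 5.12], the value of stopping $X$ with a continuous reward $\phi\cdot(H\circ F)$ of linear growth is $\phi\cdot((\operatorname{conc}H)\circ F)$. Hence $W_k=R\pi_k+\phi\cdot(H^k\circ F)$, where
$$H^n=0,\qquad H^k=\operatorname{conc}\big(H^{k+1}+H_{\pi_{k+1}-\pi_k}\big).$$
The map $\operatorname{conc}$ is nonexpansive for the norm $\|H\|:=\sup_y|H(y)|/(1+y)$. Fix $\delta>0$. Below, "polynomial" refers to the length of the input and $\log(1/\delta)$.

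*Step 1: polynomial data.* By (3.2), $\phi$, $\psi$ and $\mathfrak m$ are entire and bounded by $e^{K(1+|x|^2)}$ on $\mathbb C$, for some $K$. On $\mathbb R$, they and $\psi'\phi-\psi\phi'$ are at least $e^{-K(1+x^2)}$. Their Taylor coefficients at $\mu$ are expressed through fixed algebraic numbers and values of the Gamma function at fixed rationals, so they can be computed in polynomial time.

Take an interval $I$ with integer endpoints, and rational approximations $\bar\phi,\bar\psi,\bar{\mathfrak m}$ of the Taylor polynomials. Put
$$\bar F:=\bar\psi/\bar\phi,\qquad\bar H_g(y):=\int_I\min(y\bar\phi,\bar\psi)\,g\,\bar{\mathfrak m}\,dx.$$
Now $\min(y\phi,\psi)\le\phi(\mu)(1+y)$ and $\mathfrak m$ is Gaussian. So with $I$, the degrees and the bit lengths all of polynomial size, we can arrange that $\bar\phi,\bar\psi,\bar{\mathfrak m},\bar F'$ are positive on the closure of $I$, and that $\|H_g-\bar H_g\|\le\delta$ for every $g=\pi_{k+1}-\pi_k$.

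*Step 2: one stage.* Let $g$ be piecewise affine on $I$, and let $O$ be the set of interior points $x$ of $I$ at which $(\operatorname{conc}\bar H_g-\bar H_g)(\bar F(x))>0$.

The function $\bar H_g$ is $C^{1,1}$. It is linear to the left of $\bar F(I)$ and constant to its right, and
$$\bar H_g''\circ\bar F=-g\bar\phi\,\bar{\mathfrak m}/\bar F'.$$
Its majorant is $C^{1,1}$, vanishes at $0$ and is bounded. The majorant is affine on each non-contact interval, and has the same second derivative as $\bar H_g$ a.e. on the contact set. Consequently
$$\operatorname{conc}\bar H_g=\bar H_{g\mathbf 1_{I\setminus O}}.$$
There is no contact inside an interval of strict convexity. Nor can $\bar H_g$ be concave on a whole component of the non-contact set. For an unbounded component, this is because $\bar H_g$ would be nondecreasing there while the majorant is constant. Thus $O$ satisfies (a) and (b) of Lemma 4.1 whenever $g=f-\pi$.

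Contact at $\bar F(x)$ means that some affine function with nonnegative coefficients dominates $\bar H_g$ and equals it at $\bar F(x)$. This is a first-order formula over the reals in a bounded number of variables. With the number of variables fixed, cylindrical decomposition eliminates quantifiers and isolates the endpoints of $O$ in time polynomial in the size of the formula, including the degrees and bit lengths of its polynomials [1, Ch. 11].

*Step 3: iteration.* Start with $\bar f_n=\pi_n$. Given $\bar f_{k+1}$, compute $O$ for $g=\bar f_{k+1}-\pi_k$, and round its endpoints outwards to a fixed dyadic grid. This preserves (a) and (b). Let $\bar f_k$ equal $\pi_k$ on the enlarged set and $\bar f_{k+1}$ elsewhere.

By Lemma 4.1, each stage produces at most $n+1$ intervals. So every $\bar f_k$ has $O(n^2)$ pieces, each equal to one of the $\pi_j$, with endpoints on the grid. A grid of polynomial bit length makes the rounding error at most $\delta$ in norm. Each stage therefore takes polynomial time, and by induction
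$$\|H^k-\bar H_{\bar f_k-\pi_k}\|\le2(n-k)\delta.$$
The resulting error in $W_k(x)$ is at most $2(n+1)\delta(\phi+\psi)(x)$. It suffices to take $\log(1/\delta)$ of order $b+x^2+\log n+1$, and to evaluate the explicit approximation at $x$. ∎

## Appendix B. Remaining Proofs from Section 5

*Proof of Proposition 5.4.* Constants $K_1,K_2,\dots$ depend only on $\lambda,\theta,\mu,\sigma$.

For $u\in[1/2,3/2]$, let $w_{i,u}$ be the values obtained when every cost is multiplied by $u$. Let $T_i$ be the maximum of the terminal functions seen by, or located at, $i$. All costs remain at least $1/4$ and $T_i$ is $200$-Lipschitz, so
$$T_i\le w_{i,u}\le S_{1/4}T_i\le T_i+200^2.$$
By (5.1) and induction, $u\mapsto w_{i,u}(y)$ is convex and nonincreasing. Hence
$$|w_{i,1\pm\delta}-w_i|\le2\cdot200^2\,\delta.\tag{B.1}$$

At an unmarked point that sees no terminal, put $w_{i,u}(y):=-400\sqrt{1+y^2}$. This function is concave and lies below every terminal function. Since the unmarked grid points have the largest cost, we now have $w_{i,u}\ge w_{j,u}$ whenever $i$ sees $j$.

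At each non-terminal node, direct differentiation and the definition of $\hat\pi_i$ give
$$\Big|\mathbb A\tilde w_{i,u}+\frac{w_{i,u}''}{2\eta}\Big|+\Big|\hat\pi_i+\frac{\kappa_i}\eta\Big|\le K_1n(1+|x|).$$
Put $e(x):=\big(K_1n(1+|x|)-\delta/(2\eta)\big)^+$. Since $w_{i,u}''\le2u\kappa_i$ and $\kappa_i\ge1/2$, we have $\mathbb A\tilde w_{i,1-\delta}\ge\hat\pi_i-e$. This also holds at terminals. Backward induction with Proposition 3.1 iii) gives
$$\hat W_i\le\tilde w_{i,1-\delta}+Re.$$

At a terminal, $\hat W_i\ge R\hat\pi_i=\tilde w_i$. Now let $i$ see a terminal. Wherever $w_{i,1+\delta}$ exceeds the values of all marked points seen by $i$, we have $w_{i,1+\delta}''=2(1+\delta)\kappa_i$, and so $\mathbb A\tilde w_{i,1+\delta}\le\hat\pi_i+e$. Backward induction with the second part of Proposition 3.1 iii) gives
$$\hat W_i\ge\tilde w_{i,1+\delta}-Re.$$

Finally, $(s-t)^+\le s^3/t^2$ for $s,t>0$. Therefore $Re\le K_2n^3\eta^2/\delta^2$ for $|x-\mu|\le1$. For $K$ large this is at most $\eta\delta$, and also $5\sigma\eta\le1$. Together with (B.1), this proves the claim. ∎

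*Proof of the upper bound in Theorem 5.6.* We construct for each node a partition of $\mathbb R$, up to finitely many points, into $N_i$ open intervals. On each of them $f_i$ is affine, and each lies in $\mathcal C_i$ or is disjoint from it. At the top node $N_i=1$.

Let $j,j'$ be the successors of $i$, with $j=j'$ if there is only one. Overlay their partitions. Then cut each interval into at most four, so that $f_j-f_{j'}$, $f_j-\pi_i$ and $f_{j'}-\pi_i$ have constant sign on each.

On each piece, (F1) shows that $(W_j-W_{j'})/\phi$ is convex or concave in $F$. So the piece splits into at most three intervals, on each of which $G_i$ coincides with $W_j$ or with $W_{j'}$.

On such an interval there are two cases. If $\mathbb AG_i<\pi_i$, the interval lies in $\mathcal C_i$ by (F1). If $\mathbb AG_i\ge\pi_i$, then by (F2) the zero set of $W_i-G_i$ in it is an interval, so a further cut into at most three pieces suffices.

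Thus $N_i\le36(N_j+N_{j'})$, and $N_*\le72^{2n+1}$. This bounds the number of components of $\mathcal C$, which by Proposition 3.2 equals that of $\mathcal D$. ∎
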